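\documentclass[11pt]{article}

\usepackage{amsfonts}
\usepackage{amssymb}
\usepackage{amsmath}
\usepackage{amsthm}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\HS}{\mathrm{HS}}
\newcommand{\br}[1]{\left(#1\right)}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Var}{Var}

\newtheorem{defi}{Definition}
\newtheorem{thm}{Theorem}
\newtheorem{rem}{Remark}
\newtheorem{lem}{Lemma}

\begin{document}

\title{The optimal assignment kernel is not positive definite on random data, beyond a sharp threshold}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We prove that the Gram matrix of the optimal assignment kernel on $N$ random $n$-tuples of unit vectors in high dimension $d$ stops being positive definite when $N/d$ crosses an explicit constant, of order $n\log n$. Beyond this threshold a positive fraction of the eigenvalues are negative, and the fraction approaches one half as $N/d$ grows, although every counterexample contained in the sample involves a number of tuples proportional to $d$.
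\end{abstract}

\section{Introduction}
Given a symmetric function $k$ on pairs of elements of a set $\mathcal{X}$, the \emph{Gram matrix} of a sample $x^1,\ldots,x^N\in\mathcal{X}$ is
$$
K=\br{k(x^a,x^b)}_{1\leq a,b\leq N}\,.
$$
One calls $k$ a \emph{positive definite kernel} when no Gram matrix has a negative eigenvalue, or equivalently when $k$ is an inner product between feature vectors in a Hilbert space \cite{Aronszajn}. A learning algorithm, however, is trained on a single Gram matrix. For a kernel that is not positive definite, it therefore matters whether the offending samples are exceptional or typical.

The \emph{optimal assignment kernel} of \cite{Frohlich} compares two tuples through the best matching of their elements, each matched pair being scored by a base kernel. Vert \cite{Vert} disproved its positive definiteness, for the Gaussian base kernel, with the six pairs of vertices of a square. He observed that the kernel might still be positive definite on the data of a given experiment, and that otherwise the Gram matrix can be projected on the positive semidefinite cone. Since then, base kernels induced by a hierarchy have been shown to give positive definite assignment kernels \cite{Kriege}, and the linear base kernel has been shown not to \cite{Chen}. More generally, \cite{Mixon} determines the compact groups for which the inner product maximized over the group is positive definite. These results decide whether a bad sample exists, but not how likely one is. Conditions for positive definiteness in practice were conjectured for a related transport kernel in \cite{Togninalli}, and the probability of a positive definite Gram matrix was raised as a problem for geodesic kernels in \cite{Feragen}.

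We determine how far Vert's negative result extends to typical data, when the elements of the tuples are independent and uniform on a sphere of high dimension. We find the limit of the smallest eigenvalue of the Gram matrix, and hence the sample size at which positive definiteness is lost, with matching upper and lower bounds.

The closest results concern random matrices whose entries are a function of a single inner product. A fixed smooth function behaves like a linear one \cite{ElKaroui}, whereas a function that is nonlinear at the scale $d^{-1/2}$ leads to the spectral law of Cheng and Singer \cite{Cheng,DoVu}, which we also meet below. A spectral law does not exclude a few negative eigenvalues. Extreme eigenvalues were located in \cite{Fan} for odd functions, and for polynomials up to a correction of rank two; see also \cite{Kogan}. The assignment kernel is a nonsmooth function of $n^2$ inner products and is not covered by these theorems. We control its smallest eigenvalue by following a Cholesky factorization row by row, in an adaptation of the barrier method of \cite{BSS,Srivastava} that borrows a regularizing shift from \cite{Chafai}.

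\section{Main result}
We fix a length $n\geq2$ and a function $\varphi(t)=\sum_{j\geq0}\varphi_jt^j$ with $\varphi_j\geq0$, $\varphi_1>0$ and $\varphi(1)<\infty$. The base kernel on the unit sphere of $\RR^d$ is $k_1(u,v)=\varphi(\langle u,v\rangle)$. Apart from the condition $\varphi_1>0$, these are all the continuous functions of the inner product that are positive definite in every dimension \cite{Schoenberg}. The Gaussian kernel $\exp(-\gamma|u-v|^2)$ corresponds to $\varphi(t)=e^{2\gamma(t-1)}$.

\begin{defi}
The \emph{optimal assignment kernel} between two $n$-tuples is
$$
k_A(x,y)=\max_{\pi\in S_n}\sum_{i=1}^nk_1(x_i,y_{\pi(i)})\,.
$$
We denote by $K$ its Gram matrix on $N$ tuples whose $nN$ elements are independent and uniform on the unit sphere of $\RR^d$.
\end{defi}

For an $n\times n$ matrix $M$ let $F(M)=\max_{\pi\in S_n}\sum_iM_{i\pi(i)}$, and let $G$ be an $n\times n$ matrix of independent standard Gaussian variables. We set
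$$
\sigma^2=\Var F(G)-1\,,\qquad \beta=\frac{\varphi(1)-\varphi_0}{\varphi_1}\geq1\,,\qquad\kappa=n\beta-1\geq1\,.
$$
If $G'$ is obtained from $G$ by subtracting the average of all entries from each entry, then
\begin{equation}\label{eq:split}
F(G)=\frac1n\sum_{i,j}G_{ij}+F(G')\,.
\end{equation}
The two terms are independent, the first is standard Gaussian, and the second is nonnegative and not constant. Hence $\EE F(G)>0$ and $\sigma^2=\Var F(G')>0$. The threshold is
$$
\alpha_*=\max_{s>0}\br{\kappa s+\frac{s}{1+s}-\sigma^2s^2}\,.
$$

\begin{thm}\label{thm1}
Let $d\to\infty$ and $N/d\to\alpha\in(0,\infty)$. The smallest eigenvalue of $K$ converges in probability to $\varphi_1(\kappa+\lambda_\alpha)$, where
$$
\lambda_\alpha=\max_{s>0}\br{\frac1{1+s}-\sigma^2s-\frac\alpha s}\,.
$$
Moreover:
\begin{enumerate}
\item[(i)] If $\alpha<\alpha_*$, all eigenvalues of $K$ are positive with probability tending to $1$.
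\item[(ii)] If $\alpha>\alpha_*$, the fraction of negative eigenvalues of $K$ converges in probability to a number $\nu(\alpha)>0$, and $\nu(\alpha)\to1/2$ as $\alpha\to\infty$.
\item[(iii)] For every $\alpha$ there is $\varepsilon>0$ such that, with probability tending to $1$, every principal submatrix of $K$ of size at most $\varepsilon d$ has only positive eigenvalues.
\end{enumerate}
\end{thm}

\begin{thm}\label{thm2}
There are absolute constants $c,C>0$ such that, for all $n\geq2$ and all $\varphi$,
$$
c\,\beta^2n\log n\leq\alpha_*\leq C\,\beta^2n\log n\,.
$$
\end{thm}

Three remarks describe the content and the scope of these statements.

\begin{rem}
For pairs, $F(G')$ is the absolute value of a standard Gaussian variable, so $\sigma^2=1-2/\pi$. The base kernel $1+\langle u,v\rangle$ then has $\alpha_*\approx1.285$. The Gaussian kernel has $\beta=(e^{2\gamma}-1)/(2\gamma)$, which gives $\alpha_*\approx20.9$ for $\gamma=1$.
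\end{rem}

\begin{rem}\label{rem:clip}
By (iii), the negative eigenvalues are not caused by small configurations such as that of \cite{Vert}, and testing small subsamples does not reveal them. Their effect is nevertheless large. Projecting $K$ on the positive semidefinite cone raises its average diagonal entry, initially $n\varphi(1)$, by an amount whose limit is asymptotic to $\frac{4}{3\pi}\varphi_1\sigma\sqrt\alpha$ as $\alpha\to\infty$. We check this in the proof of Theorem \ref{thm1}.
\end{rem}

\begin{rem}
The length $n$ and the function $\varphi$ are fixed while $d\to\infty$, and Theorem \ref{thm2} describes the resulting constant. We make no claim about tuples of unequal lengths, or of a length that grows with $d$.
\end{rem}

To prove Theorem \ref{thm1} we replace the tuples by orthonormal frames, find the limiting spectrum of the resulting matrix, and show that no eigenvalue lies to the left of it. We write $\|\cdot\|$ and $\|\cdot\|_\HS$ for the operator and Hilbert--Schmidt norms, and $\|\cdot\|_q$ for the $L^q$ norm. The symbols $o_P$ and $O_P$ refer to convergence and boundedness in probability, in operator norm for matrices. Constants may depend on $n$, $\varphi$ and $\alpha$, and $d$ is large.

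Let $V=SO(d)/SO(d-n)$ be the set of $d\times n$ matrices $Q$ with $Q^\top Q=I$, with its invariant probability measure. We use three standard facts.
\begin{enumerate}
\item[(a)] For independent $Q,Q'\in V$, the matrix $\sqrt d\,Q^\top Q'$ converges in law to $G$, and each of its moments stays bounded.
\item[(b)] $V$ inherits from $SO(d)$ a logarithmic Sobolev inequality with constant $C/d$ \cite[Chapter 5]{Meckes}. Hence a centered $\ell$-Lipschitz function $f$ satisfies $\EE e^{f}\leq e^{C\ell^2/d}$, and also $\|f\|_q\leq C_qd^{-1/2}\|\nabla f\|_q$ for $q\geq2$ \cite{Aida}.
\item[(c)] Every irreducible representation of $SO(d)$ other than the trivial and the standard ones has dimension at least $d(d-1)/2$. By Frobenius reciprocity, the trivial and standard isotypic components of $L^2(V)$ are the constants and the linear functions of $Q$.
\end{enumerate}

Let $z(Q)=Q\one/\sqrt n$, which is a uniform unit vector, and define
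$$
h(Q,Q')=F(Q^\top Q')-m_d-\theta_d\langle z(Q),z(Q')\rangle\,,
$$
where $m_d=\EE F(Q^\top Q')$ and $\theta_d=d\,\EE[F(Q^\top Q')\langle z(Q),z(Q')\rangle]$. The kernel $h$ is symmetric, and
\begin{equation}\label{eq:orth}
h(Q,\cdot)\text{ is orthogonal to constants and to linear functions, for every }Q\,.
\end{equation}
Indeed, fix $Q$ and put $M=Q^\top Q'$, whose law does not depend on $Q$. Invariance under the rotations that fix $Q$ gives $\EE[F(M)Q']=Q\,\EE[F(M)M]$. Invariance under permutations of rows and of columns shows that all entries of $\EE[F(M)M]$ equal $\theta_d/(nd)$. Since the entries of $Q'$ are uncorrelated with variance $1/d$, the linear part of $F(M)$ is $\theta_d\langle z(Q),z(Q')\rangle$. From (a) and (\ref{eq:split}) we also get
$$
\sqrt d\,m_d\to\EE F(G)>0\,,\qquad\theta_d\to1\,,\qquad d\,\|h\|_2^2\to\sigma^2\,.
$$

For independent frames $Q_1,\ldots,Q_N$, let $Z$ be the matrix with rows $z(Q_a)^\top$, let $W=ZZ^\top$, and let $H$ have entries $h(Q_a,Q_b)$ off the diagonal and $0$ on it. We begin with a rough norm estimate, which uses multiplicities in the manner of \cite{Sarnak}.

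\begin{lem}\label{lem:rough}
Let $t$ be a bounded centered function on $V\times V$ with $t(UQ,UQ')=t(Q,Q')$ for all $U\in SO(d)$. The matrix $T$ with zero diagonal and other entries $t(Q_a,Q_b)$ satisfies
$$
\EE\|T\|^4\leq C\br{d^3\|t\|_2^4+d^2\|t\|_4^4}\,.
$$
\end{lem}
\begin{proof}
As $SO(d)$ is transitive on $V$, the integrals of $t$ and of $t^2$ in one variable do not depend on the other. Let $\mathcal T$ be the integral operator with kernel $t$. Then $\mathcal T^*\mathcal T$ commutes with $SO(d)$ and vanishes on constants, so by (c) its nonzero eigenvalues have multiplicity at least $d$. Thus $\|\mathcal T\|^2\leq\|t\|_2^2/d$. Now
$$
\|T\|^4\leq\tr(TT^\top)^2=\sum_{a,a',b,b'}T_{ab}T_{a'b}T_{a'b'}T_{ab'}\,,
$$
and only terms with $\{a,a'\}\cap\{b,b'\}=\emptyset$ contribute. A term with four distinct indices has mean $\tr(\mathcal T\mathcal T^*)^2\leq\|t\|_2^4/d$. With three distinct indices the mean is $\|t\|_2^4$, and with two it is $\|t\|_4^4$.
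\end{proof}

For any family of $m\leq N$ frames, let $\Gamma$ be the $m\times m$ matrix with entries
$$
\Gamma_{ab}=g(Q_a,Q_b)\,,\qquad g(Q',Q'')=d\int h(Q',Q)h(Q'',Q)\,dQ\,.
$$
Given $C_0$ and $\varepsilon_d$, we call the family \emph{regular} if the $d\times nm$ matrix $[Q_1\cdots Q_m]$ has norm at most $C_0$ and $\|\Gamma-\sigma^2I\|\leq\varepsilon_d$. Regularity passes to subfamilies and implies $\|Z\|\leq C_0$.

\begin{lem}\label{lem:regular}
There are a constant $C_0$ and a sequence $\varepsilon_d\to0$ for which $Q_1,\ldots,Q_N$ is regular with probability tending to $1$. For a fixed regular family and a uniform frame $Q$, let $\xi=(h(Q_a,Q))_a$ and $z=z(Q)$. Then $\chi=(\xi,z)$ is a centered $C$-Lipschitz function of $Q$,
\begin{equation}\label{eq:cov}
\EE\xi\xi^\top=\Gamma/d\,,\qquad\EE\xi z^\top=0\,,\qquad\EE zz^\top=I/d\,,
\end{equation}
and every real or complex matrix $B$ satisfies
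\begin{equation}\label{eq:quad}
\|\chi^\top B\chi-\EE\chi^\top B\chi\|_4\leq C\|B\|_\HS/d\,.
\end{equation}
\end{lem}
\begin{proof}
For each $i$, the $i$-th columns of the $Q_a$ are $N=O(d)$ independent uniform unit vectors. The bound on $[Q_1\cdots Q_N]$ therefore follows from the usual norm estimate for matrices with independent subgaussian rows \cite[Theorem 5.39]{Vershynin}.

The diagonal entries of $\Gamma$ equal $d\|h\|_2^2\to\sigma^2$. Let $\mathcal H$ be the operator with kernel $h$. By (\ref{eq:orth}) and (c), its nonzero eigenvalues have multiplicity at least $d(d-1)/2$, so $\|\mathcal H\|\leq C\|h\|_2/d$. The kernel $g$ of $d\mathcal H^2$ is invariant and centered, and
$$
\|g\|_2\leq d\,\|\mathcal H\|\,\|h\|_2\leq C/d\,.
$$
Since $F$ is Lipschitz,
\begin{equation}\label{eq:lip}
|h(Q',Q)-h(Q'',Q)|\leq C\|Q^\top(Q'-Q'')\|_\HS\,.
\end{equation}
Squaring and integrating in $Q$ shows that $Q'\mapsto h(Q',\cdot)\in L^2(V)$ is $Cd^{-1/2}$-Lipschitz. Hence $g$ is $C$-Lipschitz in each variable, and (b) gives $\|g\|_6\leq Cd^{-1/2}$. It follows that $\|g\|_4^4\leq\|g\|_2\|g\|_6^3\leq Cd^{-5/2}$. By Lemma \ref{lem:rough} the off-diagonal part of $\Gamma$ is $o_P(1)$, which proves the first assertion.

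Summing the square of (\ref{eq:lip}) over the frames of a regular family shows that $\chi$ is $C$-Lipschitz. It is centered and satisfies (\ref{eq:cov}) by (\ref{eq:orth}). As in \cite{Louart}, the Lipschitz property controls quadratic forms. We may take $B$ real and symmetric. The gradient of $\chi^\top B\chi$ has length at most $C|B\chi|$, and (b) applied to each coordinate gives
$$
\big\||B\chi|\big\|_4^2\leq\sum_i\|(B\chi)_i\|_4^2\leq C\|B\|_\HS^2/d\,.
$$
A second application of (b) yields (\ref{eq:quad}).
\end{proof}

\begin{lem}\label{lem:reduce}
The tuples and the frames can be coupled so that, for some random vector $\omega$,
$$
K=\varphi_1(\kappa I+W+H)+\omega\omega^\top+o_P(1)\,.
$$
\end{lem}
\begin{proof}
Write the $a$-th tuple as a $d\times n$ matrix $X_a$, with polar decomposition $X_a=Q_a(I+D_a)$. By rotation invariance the $Q_a$ are independent uniform frames. Since $\|D_a\|\leq\|X_a^\top X_a-I\|$, all moments of $\sqrt d\|D_a\|$ are bounded. In particular $\max_a\|D_a\|=O_P(d^{-1/3})$.

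Fix $a\neq b$ and put $M=Q_a^\top Q_b$, so that $X_a^\top X_b=(I+D_a)M(I+D_b)$. By Taylor expansion, the score of a permutation $\tau$ in the definition of $K_{ab}$ is
$$
n\varphi_0+\varphi_1\sum_iM_{i\tau(i)}+\ell_\tau\,,\qquad
\ell_\tau=\varphi_1\sum_i(D_aM+MD_b)_{i\tau(i)}+\varphi_2\sum_iM_{i\tau(i)}^2\,,
$$
up to an error that is $O(d^{-3/2})$ in every $L^q$. Also $\|\ell_\tau\|_q=O(1/d)$. Let $\pi$ be the almost surely unique maximizer in $F(M)$, and define $r_{ab}$ by
$$
K_{ab}=n\varphi_0+\varphi_1F(M)+\ell_\pi+r_{ab}\,.
$$
Then $\|r_{ab}\|_4=O(1/d)$. By (a), the gap between the two largest of the sums $\sqrt d\sum_iM_{i\tau(i)}$ converges in law to an almost surely positive variable. With probability tending to $1$, $\pi$ is therefore also optimal for $K_{ab}$, in which case $r_{ab}$ is the Taylor error. The Cauchy--Schwarz inequality on the complementary event gives $\EE r_{ab}^2=o(d^{-2})$. So the matrix of the $r_{ab}$ is $o_P(1)$, even in Hilbert--Schmidt norm.

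We apply Lemma \ref{lem:rough} to the three parts of $\ell_\pi$. The invariant kernel $t_0=\sum_iM_{i\pi(i)}^2$ has $\|t_0\|_4=O(1/d)$, so its matrix is $(\EE t_0)\one\one^\top+o_P(1)$. Next,
$$
\sum_i(D_aM)_{i\pi(i)}=\sum_{i,j}(D_a)_{ij}\,t_{ij}\,,\qquad t_{ij}=M_{j\pi(i)}\,.
$$
The matrix of $t_{ij}-\EE t_{ij}$ has norm $O_P(d^{1/4})$, and it is multiplied by a diagonal matrix of norm $O_P(d^{-1/3})$. This part of $\ell_\pi$ thus contributes $f\one^\top+o_P(1)$, where $f_a=\varphi_1\sum_{i,j}(D_a)_{ij}\EE t_{ij}$ and $|f|^2=O_P(1/d)$. The part containing $MD_b$ contributes the transpose.

Finally $K_{aa}=n\varphi(1)=n\varphi_0+\varphi_1(\kappa+1)$, $\theta_d\to1$ and $\|W\|=O_P(1)$. Collecting terms,
$$
K=\varphi_1(\kappa I+W+H)+\rho\one\one^\top+f\one^\top+\one f^\top+o_P(1)\,,
$$
with $\rho=n\varphi_0+\varphi_1m_d+\varphi_2\EE t_0\geq c/\sqrt d$. We take $\omega=\sqrt\rho\,\one+f/\sqrt\rho$ and note that $|f|^2/\rho=o_P(1)$.
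\end{proof}

The next two lemmas use the block inversion formula: if $A$ is symmetric, $R=A^{-1}$, and the \emph{pivot} $p'=x-v^\top Rv$ is nonzero, then
\begin{equation}\label{eq:schur}
\begin{pmatrix}A&v\\v^\top&x\end{pmatrix}^{-1}=\begin{pmatrix}R&0\\0&0\end{pmatrix}+\frac{yy^\top}{p'}\,,\qquad y=\begin{pmatrix}-Rv\\1\end{pmatrix}.
\end{equation}

\begin{lem}\label{lem:bulk}
The empirical spectral distribution of $W+H$ converges weakly in probability to a probability measure $\mu_\alpha$ without atoms, and $\inf\operatorname{supp}\mu_\alpha\leq\lambda_\alpha$. As $\alpha\to\infty$, the image of $\mu_\alpha$ under $t\mapsto t/(\sigma\sqrt\alpha)$ tends to the semicircle law on $[-2,2]$.
\end{lem}
\begin{proof}
Fix $\zeta$ with large positive imaginary part. Let $R=(W+H-\zeta I)^{-1}$, $s_d=\tr R/d$ and $b_d=\tr(RW)/d$. Let $R_{(a)}$ and $Z_{(a)}$ be the corresponding matrices with the $a$-th frame removed. Off the diagonal, the $a$-th column of $W+H$ is $v=Z_{(a)}z+\xi$, in the notation of Lemma \ref{lem:regular} with $Q=Q_a$. By (\ref{eq:schur}),
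$$
R_{aa}\br{1-\zeta-v^\top R_{(a)}v}=1\,,\qquad(WR)_{aa}=R_{aa}\br{1-z^\top Z_{(a)}^\top R_{(a)}v}\,.
$$
Both resolvents have bounded norm, and $R$ differs from $R_{(a)}$, padded with zeros, by a matrix of rank one. Condition on the other frames. If they are regular, (\ref{eq:cov}) gives the means of the two quadratic forms, and (\ref{eq:quad}) bounds their fourth central moments by $C/d^2$. A union bound then gives, uniformly in $a$,
$$
v^\top R_{(a)}v=b_d+\sigma^2s_d+o_P(1)\,,\qquad z^\top Z_{(a)}^\top R_{(a)}v=b_d+o_P(1)\,.
$$
Summing over $a$ yields $s_d(1-\zeta-b_d-\sigma^2s_d)=\alpha+o_P(1)$ and $b_d=s_d(1-b_d)+o_P(1)$. As $|s_d|\leq1/2$, we can eliminate $b_d$:
$$
s_d=\frac{\alpha}{(1+s_d)^{-1}-\sigma^2s_d-\zeta}+o_P(1)\,.
$$
For large $\operatorname{Im}\zeta$ the fraction defines a contraction of the disc $|s|\leq1/2$. So $s_d$ converges in probability to its fixed point $s(\zeta)$, and $\zeta s(\zeta)\to-\alpha$ as $\operatorname{Im}\zeta\to\infty$. The continuity theorem for Stieltjes transforms gives the convergence to a probability measure $\mu_\alpha$ with $s(\zeta)=\alpha\int(t-\zeta)^{-1}d\mu_\alpha(t)$. By analytic continuation, on the whole upper half-plane,
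\begin{equation}\label{eq:dyson}
\zeta=\frac1{1+s}-\sigma^2s-\frac\alpha s\,.
\end{equation}
This extends by continuity to any real $\zeta<\inf\operatorname{supp}\mu_\alpha$. There $s>0$, so $\zeta\leq\lambda_\alpha$, which proves the claim on the support.

For $\operatorname{Im}\zeta>0$, the imaginary part of (\ref{eq:dyson}) shows that $\alpha/|s|^2>1/|1+s|^2$. Therefore
$$
|\sigma^2s^2+\zeta s+\alpha|=\left|\frac{s}{1+s}\right|\leq\sqrt\alpha\,.
$$
Thus $s$ is bounded for bounded $\zeta$, and $\mu_\alpha$ has no atoms. The Stieltjes transform $\tilde s(\zeta)=\sigma s(\sigma\sqrt\alpha\,\zeta)/\sqrt\alpha$ of the rescaled measure satisfies $|\tilde s^2+\zeta\tilde s+1|\leq\alpha^{-1/2}$, so it tends to that of the semicircle law.
\end{proof}

The main step is to exclude isolated eigenvalues below $\lambda_\alpha$.

\begin{lem}\label{lem:edge}
For every $\varepsilon>0$, $\PP\br{\lambda_{\min}(W+H)>\lambda_\alpha-\varepsilon}\to1$.
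\end{lem}
\begin{proof}
Let $s$ attain the maximum that defines $\lambda_\alpha$. Fix a small $\eta>0$ and a large $L$, on which constants may now depend. Put $p=\alpha/s$ and $\delta=1/(pd)$, so that $N\delta\to s$, and for $0\leq m\leq N$ let
$$
w_m=\frac1{1+(N-m)\delta}\,,\qquad u_m=p+\eta-w_0+\sigma^2m\delta\,.
$$
Then $w_{m+1}-w_m=\delta w_mw_{m+1}$, $w_N=1$ and $u_N\to\eta-\lambda_\alpha$. Let $H_m,W_m,Z_m$ be the matrices of the first $m$ frames. We shall choose shifts $0=e_0\leq e_1\leq\cdots$ and prove that the matrices
$$
A_m=H_m+w_mW_m+(u_m+e_m)I
$$
satisfy $A_m\succ0$, by following the potential
$$
P_m=\frac1d\tr(A_m^{-1}S_m)\,,\qquad S_m=\sigma^2I+w_m^2W_m\,,\qquad P_0=0\,.
$$

\emph{The construction.} Step $m$, for $0\leq m<N$, is performed if $Q_1,\ldots,Q_m$ is regular and all earlier steps have succeeded. This ensures $A_m\succ0$. Write $w=w_{m+1}$, and let $e_{m+1}\geq e_m$ be the smallest number for which
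$$
R=\br{H_m+wW_m+(u_{m+1}+e_{m+1})I}^{-1}
$$
satisfies $\|R\|_\HS^2\leq Ld$. Equality holds if $e_{m+1}>e_m$. The matrix $R\succ0$ depends only on the first $m$ frames, and $\tr R=O(d)$. We now reveal $Q_{m+1}$. The matrix $A_{m+1}$ is $R^{-1}$ bordered by $v=wZ_mz+\xi$, with pivot
$$
p'=u_{m+1}+e_{m+1}+w-v^\top Rv\,.
$$
The step \emph{succeeds} if $p'\geq p$, and then $A_{m+1}\succ0$. Below, $\EE_m$ denotes expectation over $Q_{m+1}$, and the $O$ and $o$ terms have deterministic bounds that are uniform in $m$.

\emph{The effect of the shift.} Let $S=\sigma^2I+w^2W_m$ and $b=\tr(RW_m)/d=O(1)$. In operator norm,
$$
\Delta:=R^{-1}-A_m=\delta S+(e_{m+1}-e_m)I+O(d^{-2})\,,
$$
and $S=S_m+2\delta w^3W_m+O(d^{-2})$. Moreover
$$
A_m^{-1}-R=R\Delta R+R\Delta A_m^{-1}\Delta R\succeq R\Delta R\,.
$$
Taking the trace against $S_m\succeq\sigma^2I$, we obtain
\begin{equation}\label{eq:shift}
\frac1d\tr(RS)\leq P_m-\frac\delta d\tr(RSRS)-\sigma^2L(e_{m+1}-e_m)+2\delta w^3b+O(d^{-2})\,.
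\end{equation}
By (\ref{eq:cov}) we have $\|d\,\EE_mvv^\top-S\|\leq\varepsilon_d$, so in particular
\begin{equation}\label{eq:pivot}
\EE_m[v^\top Rv]\leq P_m+o(1)\,.
\end{equation}

\emph{The effect of the new row.} With $y$ as in (\ref{eq:schur}), let
$$
Y_m=y^\top S_{m+1}y=\sigma^2+w^2-2w^2z^\top Z_m^\top Rv+v^\top RSRv\geq0\,.
$$
If the step succeeds, (\ref{eq:schur}) gives $P_{m+1}\leq\tr(RS)/d+\delta Y_m$. By (\ref{eq:cov}),
$$
\EE_mY_m=\sigma^2+w^2-2w^3b+\frac1d\tr(RSRS)+O(\varepsilon_d)\,.
$$
When we add $\delta\EE_mY_m$ to (\ref{eq:shift}), the terms in $b$ and in $\tr(RSRS)$ cancel. The remaining term $\delta(\sigma^2+w^2)$ is the increment of $u_m+w_m$, up to $O(d^{-2})$. Hence, if steps $0,\ldots,m-1$ have succeeded, summation gives
\begin{equation}\label{eq:potential}
P_m+\sigma^2Le_m\leq u_m+w_m-p-\eta+\mathcal M_m+o(1)\,,
\end{equation}
where $\mathcal M_m=\delta\sum_{j<m}(Y_j-\EE_jY_j)$.

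\emph{All steps succeed.} We set the $j$-th increment of $\mathcal M$ to zero when step $j$ is not performed. This event depends only on $Q_1,\ldots,Q_j$, so $\mathcal M$ is a martingale. Since $\|RSR\|_\HS=O(d)$, (\ref{eq:quad}) bounds the conditional variance of $Y_j$ by a constant. Doob's inequality then gives $\PP(\max_m|\mathcal M_m|>\eta/3)=O(1/d)$. Since $\|R\|_\HS=O(\sqrt d)$, (\ref{eq:quad}) and a union bound also show that, with probability $1-O(1/d)$, we have $|v^\top Rv-\EE_mv^\top Rv|\leq\eta/3$ at every step performed.

Suppose that both bounds hold and that the whole family is regular. If the steps before $m$ have succeeded, then step $m$ is performed, and (\ref{eq:pivot}) and (\ref{eq:potential}) give
$$
p'\geq u_m+w_m-P_m-\eta/3-o(1)\geq p+\eta/3-o(1)\geq p\,.
$$
By induction all steps succeed, so $A_N=W+H+(u_N+e_N)I\succ0$. As $P_N\geq0$, (\ref{eq:potential}) also gives $\sigma^2Le_N\leq\sigma^2s+1+\eta$ for large $d$. Therefore
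$$
\lambda_{\min}(W+H)\geq\lambda_\alpha-\eta-\frac{\sigma^2s+1+\eta}{\sigma^2L}-o(1)
$$
with probability tending to $1$. It remains to take $\eta$ small and $L$ large.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm1}]
By Lemmas \ref{lem:reduce} and \ref{lem:bulk}, the spectral distribution of $K$ converges to the image of $\mu_\alpha$ under $t\mapsto\varphi_1(\kappa+t)$, because a perturbation of rank one does not affect the limit. Thus $\lambda_{\min}(K)\leq\varphi_1(\kappa+\lambda_\alpha)+o_P(1)$. The reverse inequality follows from Lemma \ref{lem:edge} and $\omega\omega^\top\succeq0$. Now
$$
\kappa+\lambda_\alpha=\max_{s>0}\frac1s\br{\kappa s+\frac s{1+s}-\sigma^2s^2-\alpha}
$$
has the sign of $\alpha_*-\alpha$. This proves (i), and (ii) follows from Lemma \ref{lem:bulk} with $\nu(\alpha)=\mu_\alpha((-\infty,-\kappa))$.

The increase in Remark \ref{rem:clip} is the average of the negative parts of the eigenvalues of $K$, and converges to $\varphi_1\int(\kappa+t)_-\,d\mu_\alpha(t)$. By Lemma \ref{lem:edge} the support of $\mu_\alpha$ lies above $\lambda_\alpha\geq-2\sigma\sqrt\alpha$. We may therefore pass to the semicircle law, under which the negative part has mean $4/(3\pi)$.

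For (iii), fix a unit vector $x\in\RR^N$ and write $x^\top Hx=2\sum_bx_b\sum_{a<b}x_ah(Q_a,Q_b)$. Multiply the $b$-th term by the indicator that $Q_1,\ldots,Q_{b-1}$ is regular. Given these frames, it is then a centered $C|x_b|$-Lipschitz function of $Q_b$. Applying the exponential bound in (b) successively to the terms, we find that the event that the family is regular and $|x^\top Hx|>1/4$ has probability at most $2e^{-cd}$. For each set of $m=\lfloor\varepsilon d\rfloor$ coordinates, take a $1/4$-net of its unit sphere with at most $9^m$ points. The norm of the corresponding principal submatrix of $H$ is at most twice the maximum of $|x^\top Hx|$ on this net. For small $\varepsilon$ we have $\binom Nm9^me^{-cd}\to0$, so with probability tending to $1$ all these submatrices have norm at most $1/2$. Since $\kappa\geq1$ and $W\succeq0$, Lemma \ref{lem:reduce} gives (iii).
\end{proof}

Theorem \ref{thm2} comes down to the variance of the Gaussian assignment problem, which was shown to be $o(n)$ in \cite{Mordant}. We include a short derivation of its order.

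\begin{lem}\label{lem:var}
There are absolute constants $c,C>0$ such that $cn/\log n\leq\sigma^2\leq Cn/\log n$ for all $n\geq2$.
\end{lem}
\begin{proof}
The derivative $\partial_{ij}F(G)$ is the indicator that $(i,j)$ belongs to the optimal assignment, an event of probability $1/n$. The upper bound follows from Talagrand's inequality in its Gaussian form \cite[Chapter 5]{Chatterjee},
$$
\Var F(G)\leq C\sum_{i,j}\frac{\|\partial_{ij}F\|_2^2}{1+\log\br{\|\partial_{ij}F\|_2/\|\partial_{ij}F\|_1}}\,.
$$

For the lower bound, let $\Psi(t)=\PP(G_{11}>t)$. For $t\geq0$ put $\psi(x)=x(x-t)_+-1_{x>t}$. Gaussian integration by parts gives $\EE\psi(G_{11})=0$, $\EE\psi(G_{11})^2=\EE(G_{11}-t)_+^2+\Psi(t)\leq2\Psi(t)$, and
$$
\EE\Big[F(G)\sum_{i,j}\psi(G_{ij})\Big]=\EE\sum_{i,j}(G_{ij}-t)_+\,\partial_{ij}F(G)\geq\EE F(G)-nt\,.
$$
By the Cauchy--Schwarz inequality,
\begin{equation}\label{eq:var}
\Var F(G)\geq\frac{(\EE F(G)-nt)_+^2}{2n^2\Psi(t)}\,.
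\end{equation}
Define $t_n\leq\sqrt{2\log n}$ by $\Psi(t_n)=1/n$, and take $n$ large enough that $t_n\geq2$. Recall that $x\leq-\Psi'(x)/\Psi(x)\leq x+1$ for $x\geq0$. Assigning each row in turn to its best free column selects maxima of $n,n-1,\ldots,1$ independent Gaussian variables. Hence
\begin{align*}
t_n-\frac{\EE F(G)}n&\leq\int_{-\infty}^{t_n}\frac1n\sum_{j=1}^n(1-\Psi(x))^j\,dx\leq\int_{-\infty}^{t_n}\frac{1-\Psi(x)}{n\Psi(x)}\,dx\\
&\leq\frac1n+\int_0^{t_n}e^{-(t_n^2-x^2)/2}\,dx\leq\frac3{t_n}\,.
\end{align*}
For $t=t_n-4/t_n$ we thus have $\EE F(G)-nt\geq n/t_n$ and $\Psi(t)\leq e^6/n$, and (\ref{eq:var}) gives $\Var F(G)\geq n/(4e^6\log n)$. This proves the lower bound on $\sigma^2=\Var F(G)-1$ for large $n$. The remaining values of $n$ are covered by $\sigma^2>0$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm2}]
Since $0<s/(1+s)<1$, we have $\kappa^2/(4\sigma^2)\leq\alpha_*\leq\kappa^2/(4\sigma^2)+1$. The result follows from $n\beta/2\leq\kappa\leq n\beta$ and Lemma \ref{lem:var}.
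\end{proof}

\begin{thebibliography}{99}
\small
\bibitem{Aida} S.~Aida and D.~Stroock. Moment estimates derived from Poincar\'e and logarithmic Sobolev inequalities. \emph{Math. Res. Lett.}, 1, 1994.
\bibitem{Aronszajn} N.~Aronszajn. Theory of reproducing kernels. \emph{Trans. Amer. Math. Soc.}, 68, 1950.
\bibitem{BSS} J.~Batson, D.~A. Spielman and N.~Srivastava. Twice-Ramanujan sparsifiers. \emph{SIAM J. Comput.}, 41, 2012.
\bibitem{Chafai} D.~Chafa\"{\i} and K.~Tikhomirov. On the convergence of the extremal eigenvalues of empirical covariance matrices with dependence. \emph{Probab. Theory Related Fields}, 170, 2018.
\bibitem{Chatterjee} S.~Chatterjee. \emph{Superconcentration and Related Topics}. Springer, 2014.
\bibitem{Chen} B.~Chen, G.~B\'ecigneul, O.-E. Ganea, R.~Barzilay and T.~Jaakkola. Optimal transport graph neural networks. arXiv:2006.04804.
\bibitem{Cheng} X.~Cheng and A.~Singer. The spectrum of random inner-product kernel matrices. \emph{Random Matrices Theory Appl.}, 2, 2013.
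\bibitem{DoVu} Y.~Do and V.~Vu. The spectrum of random kernel matrices: universality results for rough and varying kernels. \emph{Random Matrices Theory Appl.}, 2, 2013.
\bibitem{ElKaroui} N.~El~Karoui. The spectrum of kernel random matrices. \emph{Ann. Statist.}, 38, 2010.
\bibitem{Fan} Z.~Fan and A.~Montanari. The spectral norm of random inner-product kernel matrices. \emph{Probab. Theory Related Fields}, 173, 2019.
\bibitem{Feragen} A.~Feragen and S.~Hauberg. Open problem: kernel methods on manifolds and metric spaces. What is the probability of a positive definite geodesic exponential kernel? In \emph{COLT}, 2016.
\bibitem{Frohlich} H.~Fr\"ohlich, J.~K. Wegner, F.~Sieker and A.~Zell. Optimal assignment kernels for attributed molecular graphs. In \emph{ICML}, 2005.
\bibitem{Kogan} D.~Kogan, S.~Nandy and J.~Huang. Extremal eigenvalues of random kernel matrices with polynomial scaling. Preprint, 2024.
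\bibitem{Kriege} N.~M. Kriege, P.-L. Giscard and R.~C. Wilson. On valid optimal assignment kernels and applications to graph classification. In \emph{NIPS}, 2016.
\bibitem{Louart} C.~Louart, Z.~Liao and R.~Couillet. A random matrix approach to neural networks. \emph{Ann. Appl. Probab.}, 28, 2018.
\bibitem{Meckes} E.~S. Meckes. \emph{The Random Matrix Theory of the Classical Compact Groups}. Cambridge University Press, 2019.
\bibitem{Mixon} D.~G. Mixon and Y.~Qaddura. Injectivity, stability, and positive definiteness of max filtering. arXiv:2212.11156.
\bibitem{Mordant} G.~Mordant and J.~Segers. Maxima and near-maxima of a Gaussian random assignment field. \emph{Statist. Probab. Lett.}, 173, 2021.
\bibitem{Sarnak} P.~Sarnak and X.~Xue. Bounds for multiplicities of automorphic representations. \emph{Duke Math. J.}, 64, 1991.
\bibitem{Schoenberg} I.~J. Schoenberg. Positive definite functions on spheres. \emph{Duke Math. J.}, 9, 1942.
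\bibitem{Srivastava} N.~Srivastava and R.~Vershynin. Covariance estimation for distributions with $2+\varepsilon$ moments. \emph{Ann. Probab.}, 41, 2013.
\bibitem{Togninalli} M.~Togninalli, E.~Ghisu, F.~Llinares-L\'opez, B.~Rieck and K.~Borgwardt. Wasserstein Weisfeiler--Lehman graph kernels. In \emph{NeurIPS}, 2019.
\bibitem{Vershynin} R.~Vershynin. Introduction to the non-asymptotic analysis of random matrices. In \emph{Compressed Sensing: Theory and Applications}. Cambridge University Press, 2012.
\bibitem{Vert} J.-P. Vert. The optimal assignment kernel is not positive definite. arXiv:0801.4061.
\end{thebibliography}

\end{document}
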